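# Secondary Control in Islanded DC Microgrids with Unknown Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hierarchically controlled islanded DC microgrid, the secondary layer converts power references into voltage references for $n$ Distributed Generation Units (DGUs). We ask how many sampling periods this takes when the topology, the lines and the ZIP loads are unknown and only DGU currents are measured. We use a steady-state model with constant loads that satisfy a local passivity condition. The power references must be realizable strictly inside the voltage range, charging batteries must satisfy a small-gain condition, and sensor errors must be inverse-polynomially small. Identifying the network can take $n$ periods. We give a deterministic controller that needs $\tilde O(\sqrt n)$ periods, and a randomized one that needs polylogarithmically many in expectation. The logarithms involve $n$, the accuracy and the range of the parameters. Both controllers keep every bus, including the unmeasured load buses, within the voltage range at every sampling instant. We also prove that every deterministic controller needs $\Omega(n^{1/4})$ periods in the worst case, even with exact sensors and a single resistive load. Randomization is therefore necessary for polylogarithmic translation.

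## 1 Introduction

Islanded DC microgrids (DCmGs) are commonly operated by three control layers. An Energy Management System (EMS) decides how much power each DGU should deliver, but the primary regulators accept only voltage references. The secondary layer has to convert the former into the latter.

Nahata, La Bella, Scattolini and Ferrari-Trecate [1] perform this conversion for arbitrary topologies and ZIP (constant impedance, current and power) loads by optimizing over the power-flow equations. Their controller needs the admittance matrix and the consumption of every load, and they leave open the design of a secondary layer without full knowledge of the topology. Such a layer must learn from the network itself, at the cost of one sampling period per experiment. Since the EMS keeps changing the references and the topology, the number of periods is the quantity that matters.

Several existing methods reduce the need for a model. Consensus controllers [2, 3] achieve current or power sharing, which is a different objective from tracking prescribed powers. One can also estimate the network or its sensitivity matrix from perturbations [4, 5], but an $n\times n$ sensitivity matrix takes $n$ experiments in general. Model-free feedback optimization [6] uses zeroth-order gradient estimates, whose guarantees depend polynomially on the dimension. For linearized radial grids of unknown topology, [7] bounds the number of voltage violations by a polynomial in $n$.

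The problem is also related to solving linear systems from matrix-vector products. General positive definite systems require $\Omega(n)$ products, even with randomization [8]; see [9] for sharp bounds in terms of the condition number. For Laplacian-type matrices, the randomized matrix-dictionary recovery of Jambulapati et al. [10] uses polylogarithmically many products. We are not aware of a sublinear deterministic algorithm, or a polynomial deterministic lower bound, for this class.

### 1.1 Main Contributions

All results concern the steady-state model of Section 2 under Assumptions 2.1–2.4.

- *Safe translation.* We reduce the nonlinear problem to a doubly logarithmic number of linearized steps. Each step lands above the unknown target voltage profile, which protects the load buses without measuring them. The current overshoot has a bound that does not depend on the lines.
- *Deterministic control is faster than identification.* We prove that two networks that agree on $O(k\log n)$ fixed experiments are at log-determinant distance $\tilde O(n/k)$, whatever their topologies (Theorem 4.1). This yields a deterministic controller that needs $\tilde O(\sqrt n)$ periods (Theorem 5.1).
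- *An exponential separation.* A randomized variant needs polylogarithmically many periods in expectation and is safe for every outcome. In contrast, every deterministic controller can be forced to miss the references by a constant fraction, or to leave the voltage range, for $\Omega(n^{1/4})$ periods (Theorem 5.2).

The learning routine of the randomized variant follows [10]. We claim no novelty for it, and include a proof because we need a version that tolerates measurement errors.

Section 2 states the problem. Section 3 analyzes the linearized steps, and Section 4 computes them from measurements. Section 5 contains the upper and lower bounds, and Section 6 concludes.

### 1.2 Preliminaries and notation

*Vectors and matrices:* $[x]$ is the diagonal matrix with diagonal $x$, $\mathbf 1$ is the vector of ones, and $\mathrm{Id}$ is the identity. The order $\le$ is entrywise and $\preceq$ is the semidefinite order. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_W^2=v^TWv$.

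*Network matrices:* A Stieltjes matrix is symmetric positive definite with nonpositive off-diagonal entries. Its inverse is nonnegative. If $A$ is Stieltjes and $w\ge0$, then

$$A^{-1}w\le\beta\mathbf 1\quad\Longrightarrow\quad[w]\preceq\beta A,\tag{1}$$

because the spectral radius of $A^{-1}[w]$ is at most its largest row sum. We denote by $\mathcal C$ the cone of symmetric $n\times n$ matrices with nonpositive off-diagonal entries and nonnegative row sums. The Schur complement onto the DGU nodes is denoted by $\mathrm{Sc}(\cdot)$. It preserves $\preceq$.

## 2 DC microgrid structure and secondary control problem

*Network and loads:* The DCmG is a connected graph with $n$ DGU nodes, any number of load nodes, and conductance Laplacian $Y$. The voltage range is $[a,b]$, with $0<a<b$ and $a+b=2$ in per unit. Load $j$ draws the current

$$f_j(v)=\bar I_{L,j}+Y_{L,j}v+\bar P_{L,j}/v$$

with nonnegative coefficients, all of which vanish at a junction. Let $x$ be the vector of DGU voltages and $V=(x,V_L)$. As in [1], the steady-state DGU currents $I$ and powers $P_G$ satisfy

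$$I=Y_{GG}x+Y_{GL}V_L,\qquad 0=Y_{LG}x+Y_{LL}V_L+f(V_L),\qquad P_{G,i}=x_iI_i+R_iI_i^2,\tag{2}$$

where $R_i\ge0$ is the filter resistance.

**Assumption 2.1 (Local load condition).** $\bar P_{L,j}\le a^2Y_{L,j}$ at every load node.

This is the non-strict form of the uniqueness condition of [1].

*Power references:* The EMS supplies $\bar P_G\in\mathbb R^n$, with negative entries for charging batteries. At voltage $v$, DGU $i$ meets its reference by injecting the current

$$q_i(v)=\frac{2\bar P_{G,i}}{v+\sqrt{v^2+4R_i\bar P_{G,i}}},\qquad\text{for which}\qquad q_i'(v)=-\frac{q_i(v)}{\sqrt{v^2+4R_i\bar P_{G,i}}}.\tag{3}$$

Let $S=\mathrm{Sc}(Y+[(0,Y_L)])$ be the Kron reduction of the lines and impedance loads.

**Assumption 2.2 (Parameter range).** For some $\kappa\ge2$, we have $\kappa^{-1}\mathrm{Id}\preceq S\preceq\kappa\,\mathrm{Id}$, $|\bar P_{G,i}|\le\kappa$ and $R_i\le\kappa$. Moreover, $8R_i|\bar P_{G,i}|\le a^2$.

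**Assumption 2.3 (Realizability).** There is a steady state $V^*=(x^*,V_L^*)$ with currents $q(x^*)$. All entries of $V^*$ and of the initial steady state lie in $[a+\kappa^{-1},b-\kappa^{-1}]$.

In the terminology of [1], the secondary problem has optimal cost zero. Our bounds on the number of periods depend on $\kappa$ only through $\log\kappa$.

Set $d_i=\min_{[a,b]}|q_i'|$ if $\bar P_{G,i}>0$, and $c_i=\max_{[a,b]}|q_i'|$ if $\bar P_{G,i}<0$. All other entries of $d$ and $c$, including those at load nodes, are zero. Since $S\succ0$, some load draws current, so some reference is positive. Hence $A:=Y+[d]$ is Stieltjes.

**Assumption 2.4 (Charging gain).** $A^{-1}c\le\theta\mathbf 1$ for some $\theta\in[0,1)$.

If no battery is charging, this holds with $\theta=0$ on every network. In the limit of ideal lines and filters, it requires the charging power to be less than $(a/b)^2$ times the generated power.

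*The secondary layer:* The controller knows $n,a,b,\kappa,\theta,R,\bar P_G$ and the initial DGU voltages. In each period it applies a vector $x$, the network settles at the solution of (2) with $V_L\ge a\mathbf 1$, and the controller measures $I$. We will show that this solution exists and is unique for every $x$ that our controllers apply. Loads and topology are constant during the translation. Only periods are counted, not computation.

Throughout, constants and $O(\cdot)$ terms depend only on $a$, $b$ and $\theta$.

## 3 Secondary control based on linearized power-flow equations

Extend $f_j$ by $f_j(v)=f_j(a)$ for $v<a$. By Assumption 2.1, $f_j$ is then nonnegative, with slopes in $[0,Y_{L,j}]$. Since $Y_{LL}\succ0$, the load equation in (2) is the stationarity condition of a strongly convex function. It therefore defines unique maps $V(x)$ and $I(x)$. These describe the physical network whenever $V_L(x)\ge a\mathbf 1$.

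For a state $V=V(x)$ with entries in $[a,b]$, define

$$T=Y_{LL}+[f'(V_L)],\qquad\Pi=-T^{-1}Y_{LG},\qquad H=Y_{GG}+Y_{GL}\Pi .$$

**Proposition 3.1 (Network response).**

1. The map $V(\cdot)$ is order preserving and 1-Lipschitz in $\|\cdot\|_\infty$, and $V(x)\le(\max_ix_i)\mathbf 1$. The map $I(\cdot)$ is $\kappa$-Lipschitz in $\|\cdot\|$.
2. We have $\Pi\ge0$, $\Pi\mathbf 1\le\mathbf 1$, $H\in\mathcal C$ and $H\preceq S$.
3. If $V'=V(x')$ also has entries in $[a,b]$, then

$$V_L'-V_L=\Pi(x'-x)-T^{-1}\varrho,\qquad I(x')-I(x)=H(x'-x)+\Pi^T\varrho,\tag{4}$$

where $\varrho=\varrho(V,V')$ has entries $\varrho_j=\bar P_{L,j}(V_j'-V_j)^2/(V_j^2V_j')\ge0$.

*Proof.* The matrix $T$ is Stieltjes and $T\mathbf 1\ge-Y_{LG}\mathbf 1$. This gives $\Pi\ge0$ and $\Pi\mathbf 1\le\mathbf 1$. Hence $H$ has nonpositive off-diagonal entries, and $H\mathbf 1\ge Y_{GG}\mathbf 1+Y_{GL}\mathbf 1=0$. Also, $H=\mathrm{Sc}(Y+[(0,f'(V_L))])\preceq S$. This proves statement 2.

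The same argument applies with secant slopes in place of $f'$, and the resulting matrices map $x'-x$ exactly to $V_L'-V_L$ and to $I(x')-I(x)$. Together with $V_L\le-Y_{LL}^{-1}Y_{LG}x\le(\max_ix_i)\mathbf 1$, this proves statement 1.

Finally, $f(V_L')-f(V_L)=[f'(V_L)](V_L'-V_L)+\varrho$. Substituting in (2) gives (4). ∎

By (3) and Assumption 2.2, both $|q_i|$ and $|q_i'|$ are within constant factors of $|\bar P_{G,i}|$ on $[a,b]$. Fix a constant $K_0\ge1/a$ such that

$$|q_i'(v)|\le K_0|q_i(v')|\quad\text{and}\quad|q_i(v')|\le K_0|q_i'(v)|\qquad\text{for all }v,v'\in[a,b].$$

Let $u=(|q(x^*)|,f(V_L^*))$, and call $J=Y+[s]$ *admissible* if $d-c\le s\le K_0u$. Since $Y_{L,j}\le u_j/a$, this covers all slopes of $-q_i$ and of $f_j$ on $[a,b]$. Put $M=A-[c]$.

The next result shows that realizability makes all admissible matrices comparable, with constants that do not depend on the network.

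**Proposition 3.2 (Uniform margin).** There are constants $K,\Lambda\ge1$ such that $Y+K_0[u]\preceq KA$ and $0\le\psi:=M^{-1}u\le\Lambda\mathbf 1$. Every admissible $J$ is Stieltjes and satisfies

$$(1-\theta)A\preceq J\preceq KA,\qquad 0\le J^{-1}\le M^{-1}.$$

*Proof.* Let $K_1=b+2K_0$ and $\varphi=K_1\mathbf 1-V^*\ge2K_0\mathbf 1$. Then $Y\varphi=(-q(x^*),f(V_L^*))$. At a DGU with a positive reference,

$$(A\varphi)_i=-u_i+d_i\varphi_i\ge u_i,$$

because $d_i\ge u_i/K_0$. At every other node, $(A\varphi)_i=u_i$. Hence $A^{-1}u\le\varphi\le K_1\mathbf 1$.

By (1), $[u]\preceq K_1A$ and $[c]\preceq\theta A$. This gives the semidefinite bounds with $K=1+K_0K_1$. Next,

$$\psi=\sum_{k\ge0}(A^{-1}[c])^kA^{-1}u\le\Lambda\mathbf 1,\qquad\Lambda=K_1/(1-\theta).$$

Lastly, $M^{-1}-J^{-1}=M^{-1}(J-M)J^{-1}\ge0$. ∎

Let $\mathcal B=[a+\kappa^{-1},b-\kappa^{-1}]^n$. At a point $x\in\mathcal B$ whose state $V$ has entries in $[a,b]$, we linearize the unknown network and keep the known functions $q_i$:

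$$G(z)=I(x)+H(z-x)-q(z).\tag{5}$$

The Jacobian of $G$ is the Schur complement of an admissible matrix. Thus $G$ is the gradient of a strongly convex function on $\mathcal B$, and there is a unique $x^+\in\mathcal B$ with

$$G(x^+)^T(z-x^+)\ge0\qquad\text{for all }z\in\mathcal B.\tag{6}$$

The step $x\mapsto x^+$ is a constrained variant of Newton's method for convex, inverse-monotone maps [11].

**Proposition 3.3 (Safety of a step).** There is an admissible $J$ with load slopes $f'(V_L)$ such that

$$0\le V(x^+)-V^*\le J^{-1}\big(0,\varrho(V,V^*)\big).\tag{7}$$

Moreover, the overshoot

$$\mathcal O(z):=\sum_i\operatorname{dist}\Big(I_i(z),\ \big[\min\{0,q_i(z_i)\},\,q_i(z_i)\big]\Big)$$

satisfies $\mathcal O(x^+)\le\frac{(b-a)^2}{a^3}\sum_j\bar P_{L,j}$.

*Proof.* Let $z=x^+-x^*$ and $\varrho=\varrho(V,V^*)$. Let $J$ carry the slopes $f'(V_L)$ and the secant slopes of $-q$ between $x^*$ and $x^+$. Its Schur complement $\bar J$ is Stieltjes. By (4), $G(x^*)=-\Pi^T\varrho$, so

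$$\bar Jz=G(x^+)+\Pi^T\varrho.\tag{8}$$

Write $z=z_+-z_-$ with $z_\pm\ge0$ of disjoint supports. Where $z_i<0$, the entry $x_i^+$ is below its upper bound, so $G_i(x^+)\ge0$. Therefore

$$0\le z_-^T\bar Jz\le-z_-^T\bar Jz_-,$$

which forces $z\ge0$. Proposition 3.1 now gives $V^*\le V(x^+)\le b\mathbf 1$.

If $z_i>0$, then $x_i^+$ is above its lower bound, so $G_i(x^+)\le0$. If $z_i=0$, then $(\bar Jz)_i\le0$, and (8) again gives $G_i(x^+)\le0$.

Let $w=(z,\ \Pi z+T^{-1}\varrho)$. Applying (4) to $x^+$ and to $x^*$ shows that $V(x^+)-V^*\le w$. Block multiplication and (8) give $Jw=(G(x^+),\varrho)\le(0,\varrho)$. This proves (7).

For the currents, put $\varrho'=\varrho(V,V(x^+))$. By (4),

$$I(x^+)=q(x^+)+G(x^+)+\Pi^T\varrho'\le q(x^+)+\Pi^T\varrho'.$$

If $x_i^+$ is below its upper bound, then $G_i(x^+)=0$, so $I_i\ge q_i$. Otherwise node $i$ has the highest voltage in the network, so $I_i\ge0$. Hence $\mathcal O(x^+)\le\|\Pi^T\varrho'\|_1\le\|\varrho'\|_1$, which is at most the stated bound. ∎

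**Proposition 3.4 (Number of steps).** Let $\tau>0$ be below a sufficiently small constant. Starting from the initial point $x^0$, let $x^{t+1}\in\mathcal B$ satisfy

$$(x^t)^+\le x^{t+1}\le(x^t)^++2\tau\mathbf 1.$$

Then every $V(x^t)$ has entries in $[a+\kappa^{-1},b-\kappa^{-1}]$, and $\|x^t-x^*\|_\infty\le4\tau$ for all $t\ge t_0$, where $t_0=O(\log\log(1/\tau))$.

*Proof.* Let $e^t=V(x^t)-V^*$. By induction, Propositions 3.1 and 3.3 give the voltage bounds and

$$0\le e^{t+1}\le J^{-1}(0,\varrho)+2\tau\mathbf 1,$$

where $J$ and $\varrho$ belong to step $t$. Since $\bar P_{L,j}/V_j^*\le u_j$, we have $\varrho_j\le u_j(e_j^t)^2/a^2$. Thus

$$e^{t+1}\le a^{-2}\|e^t\|_\infty^2\,\psi+2\tau\mathbf 1.\tag{9}$$

We first show that the error becomes small. For $t\ge1$ we have $e^t\ge0$ and $(0,\varrho)=Ne^t$. Here $N$ is diagonal and vanishes at the DGUs, and at the loads, with $V=V(x^t)$,

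$$0\le N_{jj}=\frac{\bar P_{L,j}}{V_jV_j^*}-\frac{\bar P_{L,j}}{V_j^2}\le\min\Big\{f_j'(V_j),\ \frac{2u_j}{a^2}\Big\}.$$

The first bound in the minimum uses Assumption 2.1. With $\Gamma=2\Lambda/a^2$, we obtain $N\psi\le\Gamma u$ and

$$J\psi\ge M\psi+N\psi=u+N\psi\ge(1+1/\Gamma)N\psi.$$

Hence $J^{-1}N\psi\le\frac{\Gamma}{1+\Gamma}\psi$. Also, $J^{-1}N\mathbf 1\le2a^{-2}\psi$. Consequently $e^t\le\alpha_t\psi+2\tau\mathbf 1$, where $\alpha_1=4/a^2$ by (9) and

$$\alpha_{t+1}=\frac{\Gamma}{1+\Gamma}\alpha_t+\frac{4\tau}{a^2}.$$

For small $\tau$, the quantity $\beta_t=\Gamma\|e^t\|_\infty$ therefore falls below $1/2$ after a constant number of steps. Finally, (9) gives $\beta_{t+1}\le\max\{\beta_t^2,4\Gamma\tau\}$, and the claim follows. ∎

## 4 Computing a step from current measurements

It remains to solve (6) without knowing $H$. Put $B=H+[d_G]\in\mathcal C$, where $d_G$ is the DGU part of $d$. Proposition 3.2 gives

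$$S/K\preceq\mathrm{Sc}(A)\preceq B\preceq K\,\mathrm{Sc}(A).$$

Also $B\preceq S+[d_G]$. Hence there is a known $\chi=O(n\kappa)$, with $\chi\ge2n$, such that

$$\chi^{-1}\mathrm{Id}\preceq B\preceq\chi\,\mathrm{Id}.\tag{10}$$

With $\mu=(1-\theta)/K$, for all $z,z'\in\mathcal B$ there is a symmetric $\bar J$ such that

$$G(z')-G(z)=\bar J(z'-z),\qquad\mu B\preceq\bar J\preceq\mu^{-1}B.\tag{11}$$

A *probe of accuracy $\zeta$* returns either $Bv$ with error at most $\zeta\|v\|$, for a chosen $v$, or $G(z)$ with error at most $\zeta$, for a chosen $z\in\mathcal B$. Section 5 implements a probe in one period.

Fewer than $n$ products cannot identify a matrix in the interior of $\mathcal C$. Indeed, adding a small multiple of $vv^T$, with $v$ orthogonal to the probing vectors, changes no response. We show that far fewer products nevertheless determine $B$ in most directions. Distance is measured by the log-determinant divergence [12]

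$$\Psi(W,B)=\ln\det\frac{W+B}2-\frac12\ln\det W-\frac12\ln\det B\ \ge\ 0.$$

We use the theorem of Kashin, Garnaev and Gluskin [13, 14]. It provides an absolute constant $C$ such that, for $1\le r<n$, some subspace of $\mathbb R^n$ of codimension at most $r$ satisfies $\|v\|\le C\sqrt{\ln(en/r)/r}\,\|v\|_1$. Thus, for $1\le k\le n$, there is a subspace $\mathcal N$ of codimension $O(k\log 2n)$ with

$$\mathbf 1^Tv=0\quad\text{and}\quad\|v\|\le\|v\|_1/\sqrt k\qquad\text{for all }v\in\mathcal N.\tag{12}$$

Let the columns of $X$ be an orthonormal basis of $\mathcal N^\perp$. The matrix $X$ depends only on $n$ and $k$.

**Theorem 4.1 (Networks that agree on few probes).** Let $B,W\in\mathcal C$ both satisfy (10), with $\chi\ge2n$. If $\|(B-W)X\|\le\chi^{-3}$, then

$$\Psi(W,B)\le151\,\frac nk\ln\chi.$$

*Proof.* Let $\Sigma=B+W$ and $\Delta=(\mathrm{Id}-XX^T)(B-W)(\mathrm{Id}-XX^T)$. The matrix $\Delta$ is symmetric, its rows lie in $\mathcal N$, and $\|B-W-\Delta\|\le2\chi^{-3}$.

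Let $F$ have zero diagonal and off-diagonal entries $|\Delta_{ij}|$, and put $t=F\mathbf 1+\chi^{-1}\mathbf 1$. Row $i$ of $\Delta$ sums to zero, so its $\ell_1$ norm is at most $2t_i$. By (12), $\sum_j\Delta_{ij}^2\le4t_i^2/k$. Symmetry gives

$$\sum_{i,j}\frac{\Delta_{ij}^2}{t_it_j}\le\frac12\sum_{i,j}\Delta_{ij}^2\Big(\frac1{t_i^2}+\frac1{t_j^2}\Big)\le\frac{4n}k.\tag{13}$$

The same bound holds for $F$. Hence $[t]^{-1/2}F[t]^{-1/2}$ has $r\le16n/k$ eigenvalues above $1/2$. On a subspace $\mathcal U$ of codimension $r$, we therefore have $v^TFv\le\frac12v^T[t]v$.

We now use the signs of the conductances. The matrix $[F\mathbf 1]-F$ is the Laplacian with weights $|\Delta_{ij}|\le|B_{ij}|+|W_{ij}|+2\chi^{-3}$. Since $B,W\in\mathcal C$,

$$[t]-F\preceq\Sigma+(2n\chi^{-3}+\chi^{-1})\mathrm{Id}\preceq2\Sigma.$$

It follows that $v^T[t]v\le4v^T\Sigma v$ on $\mathcal U$.

Let the columns of $Q$ be a $\Sigma$-orthonormal basis of $\mathcal U$. Then $\|[t]^{1/2}Q\|\le2$, so (13) gives $\|Q^T\Delta Q\|_F\le8\sqrt{n/k}$. Since $\|Q\|^2\le\chi/2$, we also have $\|Q^T(B-W-\Delta)Q\|_F\le1$. Thus $\|Q^T(B-W)Q\|_F^2\le81n/k$.

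The matrix $E=\Sigma^{-1/2}(B-W)\Sigma^{-1/2}$ has norm at most 1. In a suitable orthonormal basis, $Q^T(B-W)Q$ is obtained from $E$ by deleting $r$ rows and columns. Hence

$$\|E\|_F^2\le81n/k+2r\le113\,n/k.$$

The eigenvalues of $E$ are $\xi_i=(\lambda_i-1)/(\lambda_i+1)$, where $\lambda_i\in[\chi^{-2},\chi^2]$ are those of $W^{-1}B$. Therefore $1-\xi_i^2\ge\chi^{-2}$. By convexity of $-\ln(1-s)$ on $[0,1-\chi^{-2}]$,

$$\Psi(W,B)=-\frac12\sum_i\ln(1-\xi_i^2)\le\frac{\ln\chi}{1-\chi^{-2}}\|E\|_F^2\le151\,\frac nk\ln\chi.\qquad∎$$

The controller does not know in which directions its model $W$ is wrong. The next procedure repairs $W$ only when it meets such a direction. Charging the repairs to a determinant potential is in the spirit of [15].

**Proposition 4.1 (Solving with an imperfect model).** Let $\chi^{-1}\mathrm{Id}\preceq W_0\preceq3\chi\,\mathrm{Id}$ be given, and let $\tau\in(0,1)$. There is a deterministic procedure which, using probes of accuracy $(\tau/\chi)^{O(1)}$, returns $\tilde x$ with $\|\tilde x-x^+\|\le\tau$. It uses

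$$O\big((1+\Psi(W_0,B))\log(\chi/\tau)\big)$$

probes, and only $O(\log(\chi/\tau))$ if $B\preceq W_0\preceq2B$.

*Proof.* We maintain a matrix $W$, initially $W_0$.

*Tests and repairs.* To test a vector $v\ne0$, probe $Bv$ and call the result $y$. The zero vector always passes. We can write $y=B'v$ with $B'$ symmetric and $\|B'-B\|\le\zeta$, so $0.9B\preceq B'\preceq1.1B$ when $\zeta\le1/(10\chi)$. The test passes if $\rho=v^Ty/v^TWv$ lies in $[1/4,4]$. In that case,

$$\tfrac15\|v\|_W^2\le\|v\|_B^2\le5\|v\|_W^2.\tag{14}$$

If $\rho<1/4$, then $\|v\|_B^2\le\|v\|_W^2/3$, and we set

$$W\leftarrow W-\frac{Wvv^TW}{2v^TWv}.$$

By Cauchy–Schwarz, the old $W$ satisfies $v^TW(W+B)^{-1}Wv\ge\frac34v^TWv$. By the determinant lemma, $\det W$ is halved and $\det(W+B)$ is multiplied by at most $5/8$. The matrix $W^{-1}$ increases by $vv^T/v^TWv\preceq B^{-1}/3$.

If $\rho>4$, then $y^TW^{-1}y\ge(v^Ty)^2/v^TWv\ge4y^TB'^{-1}y\ge3y^TB^{-1}y$, and we set

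$$W\leftarrow W+\frac{yy^T}{y^TW^{-1}y}.$$

Now $\det W$ doubles, $\det(W+B)$ is multiplied by at most $4/3$, and $W$ increases by at most $B/3$.

Each repair lowers $\Psi(W,B)$ by more than $1/20$. There are therefore at most $20\Psi(W_0,B)=O(n\log\chi)$ repairs. In particular, $\|W\|$ and $\|W^{-1}\|$ remain at most $\chi^{O(1)}$. If $B\preceq W_0\preceq2B$, no test fails.

*Iteration.* Let $\gamma=(\mu/6)^3$, and let $\mathrm{Proj}_W$ be the projection onto $\mathcal B$ in $\|\cdot\|_W$. From $z_0=x$, iterate

$$z_{s+1}=\mathrm{Proj}_W(z_s-\gamma W^{-1}g_s),$$

where $g_s$ is the probed value of $G(z_s)$. For $s\ge1$, put $\delta_s=z_s-z_{s-1}$. If $\|\delta_s\|\le\tau'$, a threshold fixed below, return $z_s$. Otherwise test $\delta_s$ and $v_s=W^{-1}(g_s-g_{s-1})$. After a failed test, repair $W$ and restart from $z_0$.

Suppose both tests pass. By (11), $Wv_s=\bar J\delta_s+\xi$ with $\|\xi\|\le2\zeta$. If $\zeta\le\mu\tau'/(60\|W^{-1}\|)$, then $\|\xi\|_{W^{-1}}\le\frac\mu{30}\|\delta_s\|_W$. By (11), (14) and Cauchy–Schwarz,

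$$\delta_s^TWv_s\ge\frac\mu6\|\delta_s\|_W^2,\qquad\|v_s\|_W^2=v_s^T\bar J\delta_s+v_s^T\xi\le\frac6\mu\|v_s\|_W\|\delta_s\|_W.$$

Since the projection is nonexpansive,

$$\|\delta_{s+1}\|_W^2\le\|\delta_s-\gamma v_s\|_W^2\le\big(1-(\mu/6)^4\big)\|\delta_s\|_W^2.$$

Each run thus stops or makes a repair within $O(\log(\chi/\tau'))$ iterations, each of at most three probes.

*Accuracy.* The optimality condition of the projection shows that the returned point satisfies $(G(z_s)+r)^T(z-z_s)\ge0$ for all $z\in\mathcal B$, where

$$r=g_{s-1}-G(z_s)+W\delta_s/\gamma,\qquad\|r\|\le\zeta+(\chi/\mu+\|W\|/\gamma)\tau'.$$

By (10) and (11), $G$ is strongly monotone with constant $\mu/\chi$. Comparing with (6) gives $\|z_s-x^+\|\le\chi\|r\|/\mu$. It suffices to choose first $\tau'$ and then $\zeta$ of size $(\tau/\chi)^{O(1)}$. ∎

Random probes can provide a model that needs no repair.

**Proposition 4.2 (Randomized model, after [10]).** With $O(\log^4\chi)$ probes of accuracy $\chi^{-O(1)}$, a randomized procedure returns $W_0$ with $\chi^{-1}\mathrm{Id}\preceq W_0\preceq3\chi\,\mathrm{Id}$. With probability at least $1-1/n$, it also satisfies $B\preceq W_0\preceq2B$.

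*Proof.* See the Appendix. ∎

## 5 The number of sampling periods

The secondary controller repeats the following operations for the $t_0$ steps of Proposition 3.4.

1. Measure $I(x)$ at the current point $x$.
2. Build a model $W_0$.
   - The *deterministic* variant probes the columns of $X$ for $k=\lceil\sqrt n\rceil$. It takes any $W_0\in\mathcal C$ that satisfies (10) and reproduces each response within $\zeta$. This is a convex feasibility problem, and $B$ is one solution.
   - The *randomized* variant uses Proposition 4.2.
3. Compute $\tilde x$ by Proposition 4.1.
4. Move to $\min\{\tilde x+\tau\mathbf 1,\ (b-\kappa^{-1})\mathbf 1\}$.

**Theorem 5.1 (Safe translation without a network model).** Let Assumptions 2.1–2.4 hold, let $\varepsilon\in(0,1)$, and put $\ell=2+\ln(n\kappa/\varepsilon)$. There is a constant $C_0$ such that, if every current measurement has error at most $(\varepsilon/(n\kappa))^{C_0}$, both variants have the following properties, for all such errors and all random outcomes.

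1. In every period, all DGU and load voltages lie in $[a,b]$.
2. Before the first move, the DGU currents stay within $\varepsilon$ of their initial values in $\|\cdot\|_1$. From then on, every applied vector $z$ satisfies $\mathcal O(z)\le\frac{(b-a)^2}{a^3}\sum_j\bar P_{L,j}+\varepsilon$.
3. The controller stops at a steady state with $\|P_G-\bar P_G\|_1\le\varepsilon$.

The deterministic variant uses $O(\sqrt n\,\ell^2\log\ell)$ periods. The randomized variant uses $O(\ell^4\log\ell)$ periods in expectation. Neither bound depends on the number of load nodes.

*Proof.* Take $\tau=(\varepsilon/(n\kappa))^{O(1)}$ small enough, and let $\nu$ bound the sensor errors.

*Probes.* Suppose that $V(x)$ has entries in $[a+\kappa^{-1},b-\kappa^{-1}]$. For a unit vector $v$, apply $x+hv$ with $0<h\le\min\{\tau,\kappa^{-1}\}$. By Proposition 3.1, no voltage changes by more than $h$, so all voltages remain in $[a,b]$.

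Power balance at $V^*$ gives $\sum_j\bar P_{L,j}\le\sum_i\bar P_{G,i}\le n\kappa$. By (4), the measured difference quotient approximates $Hv$ with error at most

$$hn\kappa/a^3+2\sqrt n\,\nu/h.$$

Since $d_G$ and $q$ are known, one period yields $Bv$, or $G(z)$ when $v$ is parallel to $z-x$. Choosing first $h$ and then $\nu$ of size $(\varepsilon/(n\kappa))^{O(1)}$ provides the accuracy required in Section 4.

*Safety and accuracy.* By Proposition 4.1, each move lands in $\mathcal B$ between $x^+$ and $x^++2\tau\mathbf 1$. Proposition 3.4 therefore applies. By induction, the voltage margin needed for probing is present after every move. This proves property 1.

Before the first move, every applied vector is within $h$ of $x^0$. Afterwards, it is within $3\tau$ of the exact step $x^+$ of the latest move, in $\|\cdot\|_\infty$. The maps $I$ and $q$ are $O(\kappa)$-Lipschitz, so Proposition 3.3 gives property 2.

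At the end, $\|x-x^*\|_\infty\le4\tau$ and $\|I(x)-q(x^*)\|\le4\sqrt n\,\kappa\tau$. Since $R_i$ and $|q_i|$ are $O(\kappa)$, equation (2) gives property 3.

*Periods.* There are $O(\log\ell)$ steps. In the deterministic variant, each model takes $O(\sqrt n\log2n)$ probes and satisfies $\|(B-W_0)X\|\le2\zeta\sqrt n\le\chi^{-3}$. Theorem 4.1 gives $\Psi(W_0,B)=O(\sqrt n\,\ell)$, so Proposition 4.1 uses $O(\sqrt n\,\ell^2)$ probes.

In the randomized variant, each model takes $O(\ell^4)$ probes. Proposition 4.1 then uses $O(\ell)$ probes, except with probability at most $1/n$, when it uses $O(n\ell^2)$. ∎

For a $\pm10\%$ voltage range, the first term in property 2 is below $5.5\%$ of the constant-power demand in per unit, however stiff the lines are.

We now show that the polynomial cost of the deterministic variant cannot be avoided. The proof uses a resisting oracle [16]. The usual rotated quadratic is not the matrix of a resistive network, so we hide a double-busbar wiring instead. We keep that wiring nearly integral by a vertex argument, as in [17].

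**Theorem 5.2 (Deterministic controllers are polynomially slow).** Let $k\ge2$, $n=64k^4+1$ and $\kappa=2n^2/(b-a)$. Consider any deterministic controller, with exact measurements and arbitrary references $x\in\mathbb R^n$. There is a DCmG satisfying Assumptions 2.1–2.4, with $\theta=0$, $R=0$, at most $4n$ lines and a single resistive load, on which the following holds. In each of the first $k-1$ periods, either $x\notin[a,b]^n$ or

$$\|P_G-\bar P_G\|_1\ge\frac a{2b}\|\bar P_G\|_1.$$

*Proof.* Put $s=64k^3$ and $g=8k/((b-a)s)$.

*The network.* There is a source DGU $p_0$ with reference 1, and there are $k$ layers of $s$ DGUs with reference 0. The other nodes are junctions $p_j,m_j$ for $1\le j<k$, and a load of conductance 1.

Each DGU $v$ in layer $j$ has a parameter $\alpha_v\in[0,1]$. It is joined with conductance $g\alpha_v$ to those of $p_{j-1},p_j$ that exist, and with conductance $g(1-\alpha_v)$ to those of $m_{j-1},m_j$ that exist. Lines of zero conductance are omitted. Each DGU of layer $k$ is also joined to the load with conductance $g$.

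Put $\sigma_v=2\alpha_v-1$, and write $\sigma_{(j)}$ and $x_{(j)}$ for restrictions to layer $j$. We will always have $\mathbf 1^T\sigma_{(j)}=0$. Initially $x=\mathbf 1$, and the currents there do not depend on $\alpha$.

*The assumptions.* Send a unit flow from $p_0$ to the load through the junctions $p_j$, with $2\alpha_v/s$ passing through DGU $v$. Its energy is at most $4/(gs)$ per layer. The effective resistance $r$ between source and load is therefore at most $(b-a)/2$.

The references are realized with source voltage $\sqrt{1+r}$ and load voltage $1/\sqrt{1+r}$, all other voltages lying in between. Thus $V^*$ is within $(b-a)/4$ of 1. So is the initial state, whose load voltage is $gs/(1+gs)$.

Every DGU reaches the load through at most $2k$ lines of conductance at least $g/2$. Its resistance to ground is thus at most $1+4k/g\le n$, which gives $\operatorname{tr}S^{-1}\le n^2$. Also $S\preceq Y_{GG}\preceq gs\,\mathrm{Id}$. All four assumptions follow.

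*Choice of the wiring.* Give $\sigma_{(1)}$ equally many entries $+1$ and $-1$. When the controller issues its $t$-th reference $x^t$, for $1\le t<k$, choose $\sigma_{(t+1)}$ as a vertex of the polytope

$$\big\{\sigma\in[-1,1]^s:\ \sigma\perp\mathbf 1,\ x^1_{(t+1)},\dots,x^t_{(t+1)}\big\}.$$

The polytope contains 0. It has at most $k$ equality constraints, so a vertex has at most $k$ entries different from $\pm1$.

We check that the response to $x^t$ is now determined. The junction voltages are

$$V_{p_j},\,V_{m_j}=\frac{\mathbf 1^Tx_{(j)}+\mathbf 1^Tx_{(j+1)}\pm\big(\sigma_{(j)}^Tx_{(j)}+\sigma_{(j+1)}^Tx_{(j+1)}\big)}{2s}.$$

Every $\sigma_{(j)}$ with $j\ge t+1$ is, or will be, orthogonal to $x^t_{(j)}$. Hence these voltages do not depend on later choices, and $V_{p_j}=V_{m_j}$ for $j\ge t+1$. The load voltage does not depend on $\alpha$. The current of a DGU $v$ in a layer $j\ge t+2$ is therefore independent of $\alpha_v$, and the earlier layers are already fixed. So the final network reproduces all responses.

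*The mismatch.* Let $x=x^t\in[a,b]^n$ with $t<k$. The junction voltages then lie in $[a,b]$. Extend $\sigma$ by $+1$ at every $p_j$, by $-1$ at every $m_j$, and by 0 at the load. Since junctions inject no current,

$$I_{p_0}+\sum_v\sigma_vI_v=\sigma^TYV=\sum_{\text{lines }\{i,j\}}g_{ij}(\sigma_i-\sigma_j)(V_i-V_j),$$

where $v$ runs over the layers and $g_{ij}$ is the line conductance.

The lines to the load contribute zero, because $\sigma_{(k)}$ is orthogonal to $\mathbf 1$ and to $x_{(k)}$. Any other line at $v$ has $g_{ij}|\sigma_i-\sigma_j|=2g\alpha_v(1-\alpha_v)\le g/2$, and this is nonzero for at most $4k^2$ lines. Thus

$$\Big|I_{p_0}+\sum_v\sigma_vI_v\Big|\le2gk^2(b-a)=\frac14.$$

It follows that $\sum_v|I_v|\ge|I_{p_0}|-1/4$. Using $a\le x_{p_0}\le b<2$, we conclude that

$$\|P_G-\bar P_G\|_1\ge|x_{p_0}I_{p_0}-1|+a|I_{p_0}|-\frac a4\ge\frac ab-\frac a4\ge\frac a{2b}.\qquad∎$$

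For a $\pm10\%$ voltage range, this mismatch exceeds $40\%$ of the total reference. The reference itself is exactly the one that a lossless EMS would issue at nominal voltage.

**Remark 5.1 (Scope of the results).** The upper bounds are asymptotic. Their constants and the exponent $C_0$ are large, so identification remains preferable for small networks. The probing matrix $X$ is fixed once for each $n$, but it comes from an existence theorem. Safety refers to the steady states at the sampling instants, and transients are left to the primary layer. DGU capability limits are not enforced during the translation beyond property 2 of Theorem 5.1.

## 6 Conclusions

Under Assumptions 2.1–2.4 and with sufficiently accurate sensors, the power-to-voltage translation of [1] needs neither a network model nor load measurements. It can be carried out without leaving the voltage range, in asymptotically fewer periods than identification requires. For polynomially bounded $\kappa$ and $1/\varepsilon$, and $\varepsilon$ below a fixed constant, the deterministic cost lies between $\Omega(n^{1/4})$ and $\tilde O(n^{1/2})$, while the randomized cost is polylogarithmic. The exact deterministic exponent remains open, as do the cases of unrealizable references and of loads that change during the translation.

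## References

[1] P. Nahata, A. La Bella, R. Scattolini, G. Ferrari-Trecate, "Hierarchical control in islanded DC microgrids with flexible structures," arXiv:1910.05107.

[2] M. Tucci, L. Meng, J. M. Guerrero, G. Ferrari-Trecate, "A consensus-based secondary control layer for stable current sharing and voltage balancing in DC microgrids," arXiv:1603.03624.

[3] C. De Persis, E. Weitenberg, F. Dörfler, "A power consensus algorithm for DC microgrids," arXiv:1611.04192.

[4] M. Angjelichinoski et al., "Decentralized DC microgrid monitoring and optimization via primary control perturbations," arXiv:1703.10467.

[5] M. Picallo et al., "Adaptive real-time grid operation via online feedback optimization with sensitivity estimation," arXiv:2110.00954.

[6] Z. He, S. Bolognani, J. He, F. Dörfler, X. Guan, "Model-free nonlinear feedback optimization," arXiv:2201.02395.

[7] C. Yeh, J. Yu, Y. Shi, A. Wierman, "Online learning for robust voltage control under uncertain grid topology," arXiv:2306.16674.

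[8] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, "The gradient complexity of linear regression," *Proc. COLT*, 2020.

[9] M. Dereziński, E. N. Epperly, R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842.

[10] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian, "Structured semidefinite programming for recovering structured preconditioners," arXiv:2310.18265.

[11] J. M. Ortega, W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[12] S. Sra, "Positive definite matrices and the S-divergence," *Proc. Amer. Math. Soc.*, vol. 144, 2016.

[13] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, 1977.

[14] A. Yu. Garnaev, E. D. Gluskin, "The widths of a Euclidean ball," *Dokl. Akad. Nauk SSSR*, vol. 277, 1984.

[15] R. H. Byrd, J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM J. Numer. Anal.*, vol. 26, 1989.

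[16] A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[17] J. Beck, T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, 1981.

[18] S. Arora, S. Kale, "A combinatorial, primal-dual approach to semidefinite programs," *Proc. STOC*, 2007.

[19] D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," *J. Comput. Syst. Sci.*, vol. 66, 2003.

## A Appendix

### A.1 Proof of Proposition 4.2

As in [10], we combine a homotopy with matrix multiplicative weights [18] and random projections. We use two standard facts.

- The Golden–Thompson inequality: $\operatorname{tr}e^{U+U'}\le\operatorname{tr}(e^Ue^{U'})$ for symmetric $U,U'$.
- The bound of [19]: if $\Omega\in\mathbb R^{n\times k}$ has independent uniform entries $\pm k^{-1/2}$ and $0<\eta\le1/2$, then any fixed $w$ satisfies $\big|\|\Omega^Tw\|^2-\|w\|^2\big|\le\eta\|w\|^2$ with probability at least $1-2e^{-k\eta^2/8}$.

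*Homotopy.* Put $B_\lambda=B+\lambda\,\mathrm{Id}$. Start at $\lambda=\chi$, where $Z=2\chi\,\mathrm{Id}$ satisfies $B_\lambda\preceq Z\preceq2B_\lambda$. Halve $\lambda$ until it is at most $1/\chi$, and then set it to zero. Each of these $O(\log\chi)$ changes decreases $B_\lambda$ by a factor of at most 2. It is therefore enough to turn a matrix $Z$ with $B_\lambda\preceq Z\preceq4B_\lambda$ into a matrix $Z'$ with $B_\lambda\preceq Z'\preceq2B_\lambda$.

*One stage.* Write $\tilde U=Z^{-1/2}UZ^{-1/2}$, and let

$$\mathcal K=\{U\in\mathcal C:\ \chi^{-1}\mathrm{Id}\preceq U\preceq2\chi\,\mathrm{Id},\ U\preceq Z\},$$

which contains $B_\lambda$. Set $\eta=1/72$, $r=\lceil\eta^{-2}\ln2n\rceil$ and $\Sigma_0=0$. In round $t=1,\dots,r$, draw a fresh $\Omega$ and compute matrices $F_\pm$ with

$$\|F_\pm-e^{\pm\Sigma_{t-1}/2}\Omega\|_F\le\eta/6.$$

Choose $U_t\in\mathcal K$ to minimize

$$L(U)=\operatorname{tr}(F_+^T\tilde UF_+)-\operatorname{tr}(F_-^T\tilde UF_-),$$

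and put $\Sigma_t=\Sigma_{t-1}+\eta(\tilde U_t-\tilde B_\lambda)$. Return $Z'=\frac3{2r}\sum_tU_t$. For every random outcome, the spectrum of $Z$ stays in $[\chi^{-1},3\chi]$ and $\mathcal K$ stays nonempty.

*Correctness.* Put $\Phi_t=\operatorname{tr}(e^{\Sigma_t}+e^{-\Sigma_t})\ge2$. Every matrix in $\mathcal C$ is a nonnegative combination of the matrices $ww^T$, where $w$ is a coordinate vector or a difference of two. Apply the projection bound to the vectors $e^{\pm\Sigma_{t-1}/2}Z^{-1/2}w$. With $k=O(\log\chi)$, it holds for all these vectors, in all rounds and stages, with probability at least $1-1/n$.

Assume this event. For $U\in\mathcal K$ we have $0\preceq\tilde U\preceq\mathrm{Id}$, and hence

$$\big|L(U)-\operatorname{tr}\big((e^{\Sigma_{t-1}}-e^{-\Sigma_{t-1}})\tilde U\big)\big|\le2\eta\Phi_{t-1}.$$

Indeed, the projection contributes at most $\eta\Phi_{t-1}$, and the error in each $F_\pm$ contributes at most $\frac\eta6\big(2\sqrt{2\Phi_{t-1}}+\frac\eta6\big)\le\frac\eta2\Phi_{t-1}$.

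Let $E=\tilde U_t-\tilde B_\lambda$, so $\|E\|\le1$. Since $L(U_t)\le L(B_\lambda)$,

$$\operatorname{tr}\big((e^{\Sigma_{t-1}}-e^{-\Sigma_{t-1}})E\big)\le4\eta\Phi_{t-1}.$$

Golden–Thompson and $e^{\pm\eta E}\preceq(1+\eta^2)\mathrm{Id}\pm\eta E$ give $\Phi_t\le(1+5\eta^2)\Phi_{t-1}$. Hence $\|\Sigma_r\|\le\ln2n+5\eta^2r\le6\eta^2r$. The average $\bar U$ of the $U_t$ therefore satisfies

$$\pm(\bar U-B_\lambda)\preceq6\eta Z\preceq\tfrac13B_\lambda,$$

so $B_\lambda\preceq Z'\preceq2B_\lambda$.

*Probes.* One probe multiplies a vector by $\Sigma_t$. Since $\|\Sigma_t\|\le\eta r=O(\log\chi)$ and $\|\Omega\|_F=\sqrt n$, Taylor polynomials of degree $O(\log\chi)$ approximate $e^{\pm\Sigma_t/2}\Omega$ within $\eta/12$.

Each inexact product is an exact product with a matrix within $\zeta'=\eta r\chi\zeta$ of $\Sigma_t$. The accumulated error in the Taylor sum is thus at most

$$\sqrt n\,e^{\eta r}(e^{\zeta'}-1)\le\chi^{O(1)}\zeta,$$

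which is below $\eta/12$ for $\zeta=\chi^{-O(1)}$. The numbers of stages, rounds, columns and Taylor terms are fixed in advance, and each is $O(\log\chi)$. This gives $O(\log^4\chi)$ probes. ∎
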